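# How Much Low Rank Structure Does Local Balance Force? Tight Bounds for Signed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank models of signed networks rest on a theorem: if every cycle is balanced, the missing signs can be filled in to give a matrix of rank one. Evidence for balance, however, usually comes from short cycles. We determine how far the theorem extends when only cycles of length at most $\ell$ are balanced. Let $t=\lfloor \ell/2\rfloor$. In the worst case over such networks on $n$ nodes, the least rank of a $\pm1$ completion is $n^{1/t}$ up to factors polylogarithmic in $n$. The least trace norm of a completion is $n^{1+1/(2t)}$ up to a factor $8t$. The same exponents hold for local weak balance with a bounded number of groups. The lower bounds are explicit and do not assume Erdős's girth conjecture. For fixed $t\ge2$, they give networks on which a rule based on 4-cycles, trained on a vanishing random fraction of the edges, predicts all other edges with high probability, while every $\pm1$ matrix of rank $o(n^{1/t})$ has accuracy at most $1/2+o(1)$. Finally, for fixed $r$, the cycle length needed to guarantee rank at most $r$ is $\Theta(n^{1/r})$.

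## 1 Introduction

A signed network records which pairs of people are friends and which are enemies. Balance theory describes such networks in two ways. The local description says that each cycle has an even number of negative edges. The global description says that the nodes form two opposing camps. The two are equivalent (Harary, 1953; Cartwright and Harary, 1956), and there is a similar equivalence for weak balance, which allows more camps (Davis, 1967).

Chiang, Hsieh, Natarajan, Tewari and Dhillon (2013) built sign prediction methods on both descriptions. Their local methods use cycles of length at most $\ell$. Their global methods start from their Theorem 13: a complete balanced network has rank one, and a complete weakly balanced network with $k$ groups has rank at most $k$. They therefore seek the $\pm1$ completion of least rank, and they relax this problem to trace norm minimization and to matrix factorization.

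For an incomplete network, the low rank theorem requires balance of cycles of every length. The cycle statistics reported by Chiang et al. concern lengths three and four. This raises a question about the link between their two families of methods. If the cycles that a local method inspects are perfectly balanced, how good a global model must exist?

We answer this question for both of their completion problems. With $t=\lfloor\ell/2\rfloor$, our contributions are as follows.

- We show that balance up to length $\ell$ guarantees a $\pm1$ completion of rank $O(t\,n^{1/t}\log^3 n)$, and a real completion of trace norm at most $n^{1+1/(2t)}$. The set of observed edges is arbitrary. Both bounds extend to local weak balance, with an extra factor $k$ in the rank and a factor 3 in the trace norm.
- We construct networks, balanced up to length $\ell$, whose $\pm1$ completions have rank at least $n^{1/t}/(16t^2)$ and whose real completions have trace norm at least $n^{1+1/(2t)}/(8t)$. Thus neither exponent can be improved.
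- For fixed $t\ge 2$, we show that a local method predicts these networks perfectly with high probability, while $\pm1$ matrices of rank $o(n^{1/t})$ do asymptotically no better than guessing.
- For fixed $r$, we show that guaranteeing rank at most $r$ takes cycle length $\Theta(n^{1/r})$. Here the lower bound applies even to real matrices that only match the signs.

Table 1 lists some cases.

| Balanced cycles | Worst-case rank of a $\pm1$ completion | Worst-case trace norm |
|---|---|---|
| length 3 | $\Theta(n)$ | $\Theta(n^{3/2})$ |
| length $\le4$, or $\le5$ | $\tilde\Theta(n^{1/2})$ | $\Theta(n^{5/4})$ |
| length $\le6$, or $\le7$ | $\tilde\Theta(n^{1/3})$ | $\Theta(n^{7/6})$ |
| length $\le8$, or $\le9$ | $\tilde\Theta(n^{1/4})$ | $\Theta(n^{9/8})$ |
| all lengths | $1$ | $\Theta(n)$ |

*Table 1: Global structure guaranteed by local balance. The tilde hides powers of $\log n$.*

Section 2 sets up the problem. Sections 3 and 4 prove the upper bounds for the trace norm and the rank. Section 5 gives the matching construction, the main theorem, and its consequences for prediction. Section 6 treats long cycles. We review related work in Section 7 and conclude in Section 8.

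## 2 Signed Networks and Local Balance

This section fixes notation and defines the local and global properties that we compare.

### 2.1 Networks and Their Completions

A *network* on a set $V$ of $n\ge2$ nodes is a symmetric matrix $A\in\{-1,0,1\}^{n\times n}$ with zero diagonal. A zero entry is an unknown relationship. Let $\Omega$ be the set of ordered pairs with $A_{uv}\ne0$. Distances are measured along edges, ignoring signs, and $B(c,j)$ is the set of nodes within distance $j$ of $c$.

We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and trace norms. We will use the standard inequalities

$$\langle A,X\rangle\le\|A\|\,\|X\|_*,\qquad \|X\|_*\le\sqrt{\operatorname{rank}X}\;\|X\|_F. \tag{1}$$

A *completion* of $A$ is a real matrix that agrees with $A$ on $\Omega$. As in Chiang et al., it is not required to be symmetric. The optimal values of their two completion problems are

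$$\operatorname{rk}(A)=\min\{\operatorname{rank}X: X\in\{\pm1\}^{n\times n}\text{ is a completion of }A\},$$

$$\operatorname{tn}(A)=\min\{\|X\|_*: X\text{ is a completion of }A\}.$$

### 2.2 Balance up to a Given Length

A set of edges is *$k$-weakly balanced* if there is a labeling $g:V\to\{1,\dots,k\}$ such that an edge $uv$ of the set is positive exactly when $g(u)=g(v)$. For $k=2$ we call the set *balanced*. Equivalently, $A_{uv}=s(u)s(v)$ on these edges for some $s:V\to\{\pm1\}$. The sign of a walk is the product of its edge signs. Cycles are always simple.

**Definition 1 (Local balance).** A network is *balanced up to length $\ell$* if all its cycles of length at most $\ell$ have sign $+1$. Let $R_\ell(n)$ and $T_\ell(n)$ be the maxima of $\operatorname{rk}(A)$ and $\operatorname{tn}(A)$ over such networks on $n$ nodes.

To include weak balance, we also describe locality by what each node can see.

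**Definition 2 (Views).** For $W\subseteq V$, let $E(W)$ be the set of edges with at least one endpoint in $W$. The *$t$-view* of a node $c$ is $E(B(c,t-1))$.

**Lemma 3.** *Let $t\ge1$.*

1. *If $A$ is balanced up to length $\ell$, every closed walk of length at most $\ell$ has sign $+1$.*
2. *Every cycle of length at most $2t$ lies in the $t$-view of each of its nodes.*
3. *$A$ is balanced up to length $2t$ if and only if all its $t$-views are balanced.*

**Proof.** A closed walk of positive length is a cycle, or is one edge traversed twice, or splits at a repeated node into two shorter closed walks. Induction gives part 1.

On a cycle of length at most $2t$ through $c$, at most one node is more than $t-1$ steps from $c$. This gives part 2, and hence the "if" direction of part 3.

For the other direction, fix $c$. For $v\in B(c,t)$, let $s(v)$ be the sign of a chosen shortest path from $c$ to $v$. An edge $uv$ of the $t$-view, together with the paths to $u$ and $v$, forms a closed walk of length at most $(t-1)+1+t$. By part 1, $A_{uv}=s(u)s(v)$. ∎

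## 3 From Short Cycles to a Small Trace Norm

We begin with the convex problem. The trace of the $2t$-th power of a matrix is a sum over closed walks of length $2t$. It therefore cannot distinguish a locally balanced network from the all-positive network on the same edges.

**Theorem 4 (Trace Norm of Locally Balanced Networks).** *Let $t\ge1$.*

1. *If $A$ is balanced up to length $2t$, then $\operatorname{tn}(A)\le n^{1+1/(2t)}$.*
2. *If no cycle of length at most $2t$ has exactly one negative edge, then $\operatorname{tn}(A)\le 2n^{1+1/(2t)}+n$.*

**Proof.** The trace and spectral norms are dual, so

$$\operatorname{tn}(A)=\max\{\langle Y,A\rangle : \|Y\|\le1,\ Y\text{ vanishes outside }\Omega\}.$$

Fix such a $Y$. Replacing it by $(Y+Y^T)/2$, we may assume that it is symmetric.

For part 1, define $Z_{uv}=Y_{uv}A_{uv}$. Expanding over closed walks and using Lemma 3 gives

$$\|Z\|^{2t}\le\operatorname{tr}Z^{2t}=\operatorname{tr}Y^{2t}\le n.$$

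Hence $\langle Y,A\rangle=\mathbf 1^TZ\mathbf 1\le n\|Z\|\le n^{1+1/(2t)}$.

For part 2, write $Y=P+Q$, with $P$ supported on the positive edges and $Q$ on the negative edges. Suppose the endpoints of a negative edge were joined by a walk of $2t-1$ positive edges. That walk would contain a path between them, giving a forbidden cycle. Thus $\operatorname{tr}(P^{2t-1}Q)=0$.

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $P$. By (1) and Hölder's inequality,

$$\sum_i\mu_i^{2t}=\operatorname{tr}(P^{2t-1}Y)\le\sum_i|\mu_i|^{2t-1}\le n^{1/(2t)}\Big(\sum_i\mu_i^{2t}\Big)^{1-1/(2t)}.$$

It follows that $\|P\|\le n^{1/(2t)}$. Therefore

$$\langle Y,A\rangle=\mathbf 1^T(2P-Y)\mathbf 1\le 2n^{1+1/(2t)}+n. \qquad ∎$$

By Lemma 3, part 2 applies whenever all $t$-views are weakly balanced, whatever the number of groups. Balance up to length $2\lceil\log_2 n\rceil$ already gives trace norm $O(n)$. Section 6 shows that constant rank needs much longer cycles.

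## 4 From Short Cycles to Low Rank

Theorem 4 does not bound $\operatorname{rk}(A)$. Approximating a matrix by one of low rank disturbs the observed entries, and rounding back to $\pm1$ can raise the rank. We instead build a $\pm1$ completion directly from the labelings of the views.

Throughout this section $L=\lceil\log_2n\rceil$. We use the following Chernoff bound (Mitzenmacher and Upfal, 2005, Theorem 4.4). If $\xi$ is a sum of independent $\{0,1\}$ variables, then

$$\Pr(\xi\ge s)\le2^{-s}\quad\text{whenever } s\ge6\,\mathbb E\xi. \tag{2}$$

### 4.1 Separating Many Sets with Few Cells

Each row of our completion will consult the views of a small set of nodes, and this set depends on the row. The next lemma gives one small family of cells that serves all rows.

**Lemma 5.** *Let $1\le d\le n$. Suppose we are given at most $n$ subsets $N_u$ of a finite set $S$, each of size at most $d$. There is a family $\mathcal F$ of at most $36(d+L)L^2$ subsets of $S$ with the following property. For every $u$, the set $S$ can be partitioned into members of $\mathcal F$ that each contain at most one element of $N_u$.*

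**Proof.** Place the elements of $S$ independently and uniformly into $b=\lceil d/L\rceil\le n$ buckets. A given bucket receives at most $L$ elements of $N_u$ in expectation. Put $s=6L$. By (2), the probability that some bucket receives at least $s$ elements of some $N_u$ is at most $n^2 2^{-6L}<1$. Fix a placement where this does not happen.

Consider one bucket. Split it into $s^2$ cells by assigning its elements independently and uniformly. For a given $u$, the probability that two elements of $N_u$ share a cell is at most $\binom s2/s^2<1/2$. Among $L$ independent splits, the probability that all fail for $u$ is less than $2^{-L}\le1/n$. We can therefore fix $L$ splits of the bucket such that every $u$ has a successful one.

Do this for every bucket, and let $\mathcal F$ consist of all the cells. Then $|\mathcal F|\le bLs^2\le36(d+L)L^2$. The partition for $u$ takes one successful split of each bucket. ∎

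### 4.2 Combining the Local Labelings

**Theorem 6 (Rank of Locally Balanced Networks).** *Let $t\ge1$. If every $t$-view of $A$ is $k$-weakly balanced, then*

$$\operatorname{rk}(A)\le1000\,k\,t\,n^{1/t}L^3.$$

**Proof.** For each node $c$, fix a labeling $g_c:V\to\{1,\dots,k\}$ that witnesses weak balance of its $t$-view. Labelings of different views need not agree. Put $\rho=n^{1/t}$.

*Levels.* The level of $u$ is the least $i\ge0$ with $|B(u,i+1)|\le\rho^{i+1}$. It is at most $t-1$, since $\rho^t=n$. Let $V_i$ be the set of nodes of level $i$, and define $V_{\ge i}$ and $V_{>i}$ accordingly. Then

$$|B(u,i+1)|\le\rho^{i+1}\ \text{ for }u\in V_i,\qquad |B(v,i)|\ge\rho^i\ \text{ for }v\in V_{\ge i}.$$

The $2t$ blocks $V_i\times V_{\ge i}$ and $V_{>i}\times V_i$, for $0\le i<t$, partition $V\times V$. We fix $i$ and complete the block $V_i\times V_{\ge i}$.

*Centers.* Put each node in a set $S$ independently with probability $\min(1,2L/\rho^i)$. For $v\in V_{\ge i}$, the probability that $S$ misses $B(v,i)$ is at most $e^{-2L}\le n^{-2}$. For $u\in V_i$, the set

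$$N_u=S\cap B(u,i+1)$$

has expected size at most $2L\rho$. By (2), its size exceeds $12L\rho$ with probability at most $n^{-12}$. Since $n^{-1}+n^{-11}<1$, we can fix an $S$ for which none of these events occurs.

For $v\in V_{\ge i}$, choose a center $c(v)\in S\cap B(v,i)$, and set $a(v)=g_{c(v)}(v)$. Apply Lemma 5 to the sets $N_u$ with $d=\min(n,12L\rho)$. This gives a family with $|\mathcal F|\le468\rho L^3$, and a partition of $S$ for each $u\in V_i$.

*Entries.* Given $(u,v)\in V_i\times V_{\ge i}$, let $F$ be the cell containing $c(v)$ in the partition for $u$. Define

$$X_{uv}=\begin{cases}+1&\text{if }F\cap N_u=\{c\}\text{ for some }c\text{ with }g_c(u)=a(v),\\-1&\text{otherwise.}\end{cases}$$

Suppose $uv$ is an edge. Then $c(v)\in N_u$, so $F\cap N_u=\{c(v)\}$. Thus $X_{uv}=+1$ exactly when $g_{c(v)}(u)=g_{c(v)}(v)$. The node $v$ is within distance $i\le t-1$ of $c(v)$, so $uv$ lies in the $t$-view of $c(v)$. Hence $X_{uv}=A_{uv}$.

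*Rank.* For fixed $u$, the entry $X_{uv}$ depends only on $F$ and $a(v)$. Every row of the block is therefore a linear combination of the indicator vectors of the sets

$$\{v\in V_{\ge i}: c(v)\in F,\ a(v)=a\},\qquad F\in\mathcal F,\quad 1\le a\le k.$$

These sets do not depend on $u$, so the block has rank at most $k|\mathcal F|$.

Fill $V_{>i}\times V_i$ by transposing the entries on $V_i\times V_{>i}$. The result is a $\pm1$ completion. Its rank is at most the sum of the ranks of its $2t$ blocks, which is at most $936\,kt\rho L^3$. ∎

## 5 The Limits of Low Rank Modeling: An Explicit Network

A natural source of hard examples is a graph with no short cycles, given random signs. To match our upper bounds in this way, we would need degree of order $n^{1/t}$ with no cycle of length at most $2t$. The existence of such graphs is Erdős's girth conjecture. We avoid it by allowing many short cycles and arranging that their signs cancel in pairs.

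### 5.1 The Construction

Let $q\ge2$ be a power of two and let $\mathbb F$ be the field with $q$ elements. Let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. We need Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38): if $f\in\mathbb F[z]$ has odd degree $e$, then

$$\Big|\sum_{z\in\mathbb F}\psi(f(z))\Big|\le(e-1)\sqrt q. \tag{3}$$

For $z\in\mathbb F$, put $\gamma(z)=(z,z^3,\dots,z^{2t-1})\in\mathbb F^t$. For nonzero $z$, these are the parity check columns of a BCH code.

The network $H_{t,q}$ is bipartite, with a left and a right copy of $\mathbb F^t$. For all $x\in\mathbb F^t$ and $z\in\mathbb F$, join the left node $x$ to the right node $x+\gamma(z)$. We say that this edge has *type* $z$, and we give it the sign $\psi(z^{2t+1})$.

**Lemma 7.** *The network $H_{t,q}$ has $2q^t$ nodes, is $q$-regular, is balanced up to length $2t+1$, and has spectral norm at most $2t\sqrt q$.*

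**Proof.** The map $\gamma$ is injective, so every degree is $q$.

The network is bipartite, so a cycle of length at most $2t+1$ has length at most $2t$. Given such a cycle, let $Z$ be the set of nonzero types that occur on it an odd number of times. The cycle returns to its starting point and the characteristic is two. Hence

$$\sum_{z\in Z}z^e=0\qquad\text{for } e=1,3,\dots,2t-1.$$

Repeated squaring extends this identity to all $1\le e\le2t$. If $Z$ were nonempty, the Vandermonde matrix $(z^e)_{1\le e\le|Z|,\,z\in Z}$ would be invertible. Since $|Z|\le2t$, it would also send the all-ones vector to zero, a contradiction. So every nonzero type occurs an even number of times. Edges of type zero are positive, and therefore the cycle has sign $+1$.

Let $M$ be the block of the adjacency matrix between the two sides. Its spectral norm equals that of the network. The characters $\chi_a(x)=\psi(a_1x_1+\dots+a_tx_t)$, for $a\in\mathbb F^t$, form an orthogonal basis, and

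$$(M\chi_a)(x)=\chi_a(x)\sum_{z\in\mathbb F}\psi\big(z^{2t+1}+a_1z+a_2z^3+\dots+a_tz^{2t-1}\big).$$

By (3), each eigenvalue has absolute value at most $2t\sqrt q$. ∎

### 5.2 Matching Bounds

Lemma 7 supplies the lower bounds in our main result.

**Theorem 8 (The Local to Global Trade-off).** *For all $n\ge2$ and $\ell\ge3$, with $t=\lfloor\ell/2\rfloor$,*

$$\frac{n^{1/t}}{16t^2}\le R_\ell(n)\le2000\,t\,n^{1/t}\lceil\log_2n\rceil^3,$$

$$\frac{n^{1+1/(2t)}}{8t}\le T_\ell(n)\le n^{1+1/(2t)}.$$

**Proof.** The upper bounds follow from Theorem 4, and from Lemma 3 and Theorem 6 with $k=2$.

For the lower bounds, let $q\ge1$ be the largest power of two with $2q^t\le n$. Then $2(2q)^t>n$, so $q\ge n^{1/t}/4$. If $q=1$, let $H_{t,1}$ be a single positive edge, which also has the properties listed in Lemma 7.

Replace each node of $H_{t,q}$ by $b=\lfloor n/(2q^t)\rfloor$ copies. Replace each edge by all $b^2$ edges between the copies of its endpoints, keeping its sign. The resulting network $A'$ has $n'=2bq^t\ge n/2$ nodes, degree $bq$, and spectral norm at most $2tb\sqrt q$. Its cycles project to closed walks of $H_{t,q}$ with the same length and sign. By Lemma 3, it is balanced up to length $2t+1\ge\ell$. Add isolated nodes to reach $n$ nodes.

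Take any completion of this network, and let $X'$ be its restriction to the nodes of $A'$. Restriction increases neither rank nor trace norm. By (1),

$$n'bq=\langle A',X'\rangle\le2tb\sqrt q\,\|X'\|_*.$$

Therefore

$$\|X'\|_*\ge \frac{n'\sqrt q}{2t}\ge \frac{n^{1+1/(2t)}}{8t}.$$

If the entries of $X'$ are $\pm1$, then also $\|X'\|_*\le n'\sqrt{\operatorname{rank}X'}$. This gives $\operatorname{rank}X'\ge q/(4t^2)\ge n^{1/t}/(16t^2)$. ∎

The theorem places $R_\ell(n)$ within a polylogarithmic factor of $n^{1/t}$, uniformly in $\ell$. For $t\le L$ this is immediate. For $t>L$ we have $n^{1/t}\le2$ and $1\le R_\ell(n)\le R_{2L+1}(n)\le4000L^4$.

The networks in the proof have balanced views, so they satisfy the weak balance hypotheses too. Thus the exponent in Theorem 4(2) is optimal, as is the exponent in Theorem 6 for every fixed $k\ge2$.

### 5.3 Consequences for Sign Prediction

Given a training network $A_{\rm tr}$ and positive weights $\beta_j$, the measure of imbalance rule of Chiang et al., called MOI-$\ell$, predicts

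$$\operatorname{sign}\Big(\sum_{j=3}^{\ell}\beta_j\,(A_{\rm tr}^{\,j-1})_{uv}\Big).$$

Among the losses they use for matrix factorization are the squared loss $(A_{uv}-X_{uv})^2$ and the squared hinge loss $\max(0,1-A_{uv}X_{uv})^2$. The zero matrix has loss 1 under both.

**Theorem 9 (Local Prediction without a Low Rank Model).** *Let $t\ge2$, $A=H_{t,q}$ and $n=2q^t$.*

1. *Put each edge in the training set independently with probability $p$. With probability at least $1-q^{t+1}e^{-(q-1)p^3}$, every rule MOI-$\ell$ with $4\le\ell\le2t+1$ predicts all remaining edges correctly.*
2. *A $\pm1$ matrix of rank $r$ agrees with $A$ on at most a fraction $\frac12+t\sqrt{r/q}$ of $\Omega$.*
3. *For any real $X$, the average over $\Omega$ of either loss is at least $1-4t\|X\|_*/(n\sqrt q)$. If $X$ has rank $r$ and $\|X\|_F\le Kn$, this is at least $1-4tK\sqrt{r/q}$.*

**Proof.** Consider an edge of type $z$ from the left node $x$ to the right node $y$. For each $z'\ne z$, there is a path

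$$x,\quad x+\gamma(z'),\quad y+\gamma(z'),\quad y,$$

whose edges have types $z',z,z'$. These $q-1$ paths are internally disjoint and avoid the edge $xy$. The probability that none lies entirely in the training set is $(1-p^3)^{q-1}$. A union bound over the $q^{t+1}$ edges shows that, with the stated probability, every edge has such a path.

By Lemmas 3 and 7, every walk from $x$ to $y$ of length at most $2t$ has sign $A_{xy}$. So every walk counted by the MOI rule contributes the correct sign, and at least one walk is counted. This proves part 1.

For the other parts, (1) and Lemma 7 give

$$\frac1{|\Omega|}\sum_{(u,v)\in\Omega}A_{uv}X_{uv}\le\frac{2t\sqrt q\,\|X\|_*}{nq}=\frac{2t\|X\|_*}{n\sqrt q}.$$

For a $\pm1$ matrix, the left side is twice the fraction of agreements minus one, and $\|X\|_*\le n\sqrt r$. This gives part 2. Both losses are at least $1-2A_{uv}X_{uv}$, which together with (1) gives part 3. ∎

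For example, fix $t\ge2$, take $p=q^{-1/4}$, and let $q$ grow. With high probability, MOI-4 makes no errors although it sees a vanishing fraction of the edges. A $\pm1$ matrix of rank $o(n^{1/t})$ has accuracy at most $1/2+o(1)$, even when it is chosen with knowledge of all the edges. This does not conflict with the recovery guarantee of Chiang et al., which assumes global weak balance.

## 6 Long Cycles: Reaching Constant Rank

When $\ell$ is large, the logarithmic factors in Theorem 8 hide the behavior of the rank. We treat this range with topological methods. The first part of the following proof adapts the minimal separator argument of Avvakumov, Balitskiy, Hubard and Karasev (2021).

**Theorem 10 (Cycle Length Needed for Rank $r$).** *Let $r\ge1$, $\ell\ge3$, $t=\lfloor\ell/2\rfloor$ and $m=\lceil t/2\rceil$.*

1. *If $n<\binom{m+r}{r}$, then $R_\ell(n)\le r$.*
2. *If $n\ge2(r+1)(\ell+3)^r$, there is a network $A$ on $n$ nodes, balanced up to length $\ell$, such that no real matrix $X$ of rank at most $r$ has $A_{uv}X_{uv}>0$ throughout $\Omega$. In particular, $R_\ell(n)>r$.*

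**Proof.** *Part 1.* Let $A$ be balanced up to length $\ell$. Call $W\subseteq V$ *good* if $E(W)$ is balanced. We use three facts.

- Subsets of good sets are good.
- Balls of radius at most $t-1$ are good, by Lemma 3.
- The union of two good sets at distance at least three is good, because the edges touching one share no node with the edges touching the other.

We claim that if $U\subseteq V$ is not a union of $i$ good sets, then some node $c$ satisfies

$$|U\cap B(c,2j)|\ge\binom{j+i}{i}\qquad\text{for all }0\le j\le m. \tag{4}$$

For $i=0$, the set $U$ is nonempty and any $c\in U$ works.

Now suppose $U$ is not a union of $i+1$ good sets. Choose a smallest $Z\subseteq U$ for which $U\setminus Z$ is good. Then $Z$ is not a union of $i$ good sets, so by induction (4) holds for $Z$ at some node $c$. Write $B_j=B(c,2j)$ and $B_{-1}=\emptyset$. For $0\le j\le m$, define

$$Z_j=(Z\setminus B_j)\cup\big(U\cap(B_j\setminus B_{j-1})\big).$$

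The set $U\setminus Z_j$ is the union of $U\cap B_{j-1}$ and $(U\setminus Z)\setminus B_j$. The first is good because $2(j-1)\le t-1$, and the second is a subset of a good set. They are at distance at least three, so $U\setminus Z_j$ is good. Minimality gives $|Z_j|\ge|Z|$, and hence

$$|U\cap(B_j\setminus B_{j-1})|\ge|Z\cap B_j|\ge\binom{j+i}{i}.$$

Summing over the layers gives $|U\cap B_j|\ge\binom{j+i+1}{i+1}$, which proves the claim.

If $n<\binom{m+r}r$, the claim shows that $V$ can be partitioned into good sets $W_1,\dots,W_r$. Choose $s_i:V\to\{\pm1\}$ witnessing balance of $E(W_i)$. Set $X_{uv}=s_i(u)s_i(v)$ for all $u\in V$ and $v\in W_i$. This is a $\pm1$ completion. Each of its columns is one of $\pm s_1,\dots,\pm s_r$, so its rank is at most $r$.

*Part 2.* Put $h=t+1$. Let $\Sigma$ be the boundary of the cube $[-h,h]^{r+1}$, and let $\Lambda$ be its set of integer points. Then

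$$|\Lambda|\le2(r+1)(2h+1)^r\le2(r+1)(\ell+3)^r.$$

Let $\Lambda_0$ contain one point from each pair $\{x,-x\}$ in $\Lambda$. Take a left and a right copy of $\Lambda_0$. Join the left node $x$ to the right node $y$ with sign $\varepsilon\in\{\pm1\}$ if $\|x-\varepsilon y\|_\infty\le1$. Since $\|2y\|_\infty=2h>2$, at most one sign qualifies. Add isolated nodes to reach $n$ nodes.

Consider a cycle $x_0,x_1,\dots,x_j=x_0$ with signs $\varepsilon_1,\dots,\varepsilon_j$. Consecutive points of the sequence $\varepsilon_1\cdots\varepsilon_i\,x_i$ differ by at most one in the maximum norm. If the cycle has sign $-1$, this sequence runs from $x_0$ to $-x_0$, so $j\ge2h>\ell$. The network is therefore balanced up to length $\ell$.

Suppose a matrix of rank at most $r$ has the correct sign on every edge. Factor its block between the two sides as $\langle w(x),w'(y)\rangle$, with $w,w':\Lambda_0\to\mathbb R^r$. Extend both maps to odd maps on $\Lambda$. Then

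$$\langle w(x),w'(y)\rangle>0\qquad\text{for all }x,y\in\Lambda\text{ with }\|x-y\|_\infty\le1.$$

The surface $\Sigma$ is tiled by unit cubes of dimension $r$. Interpolate $w$ multilinearly on each cube. The interpolations agree on shared faces, so they define a continuous odd map $\Sigma\to\mathbb R^r$.

If $y$ is a corner of a unit cube, then $w'(y)$ has positive inner product with the value of $w$ at every corner. The same holds throughout the cube, where $w$ is a convex combination of its corner values. Thus $w$ has no zero on $\Sigma$. Radial projection identifies $\Sigma$ with the sphere $S^r$ and preserves antipodes. This contradicts the Borsuk–Ulam theorem, which states that every continuous odd map $S^r\to\mathbb R^r$ has a zero. ∎

For fixed $r$, both thresholds in Theorem 10 have order $\ell^r$. Hence the least $\ell$ with $R_\ell(n)\le r$ is $\Theta(n^{1/r})$.

The theorem also gives exact values. Fix $0<\alpha<1$ with $1/\alpha$ not an integer, and let $\ell=\lceil n^\alpha\rceil$. Apply part 1 with $r=\lceil1/\alpha\rceil$ and part 2 with $r=\lfloor1/\alpha\rfloor$. This gives $R_\ell(n)=\lceil1/\alpha\rceil$ for all large $n$.

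## 7 Related Work

The low rank model, the two completion problems and the MOI rule are taken from Chiang et al. (2013). The sampling theory behind their recovery guarantee has since been sharpened by Ding and Chen (2020), and brought to the optimal order by Hariri (2026) and Yan et al. (2026). Those results assume a low rank matrix and random observations. We ask whether a low rank matrix exists at all, for an arbitrary set of observations. We know of no earlier determination of the growth of $R_\ell(n)$ or $T_\ell(n)$ for general $\ell$.

The closest precedent for Sections 3 and 5 is the work of Alon (1994) and Alon and Kahale (1998). They bound the Lovász theta function of graphs without short odd cycles and obtain extremal examples from BCH codes. Our use of these codes follows theirs. An all-negative network is locally balanced exactly when it has no short odd cycle, and in that case even cycles impose no condition. For general signs, Theorem 8 shows that the even lengths determine the exponent.

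The connection between cycles and sign changes that preserve even Schatten norms was studied by Harcharras, Neuwirth and Oleszkiewicz (2001) and by Neuwirth (2006). Theorem 4(1) is a short application of that idea. Bounding the rank of a sign matrix through norms, as in (1), is standard (Linial et al., 2007).

The usual way to separate local from global properties is to use graphs of large girth. To our knowledge, graphs attaining the density in the conjecture of Erdős (1964) are available only for $t=1,2,3,5$. The general construction of Lazebnik, Ustimenko and Woldar (1995) has degree about $n^{2/(3t)}$ for large $t$. Lemma 7 reaches degree of order $n^{1/t}$ for every $t$.

The levels and sampled centers in Theorem 6 come from work on metric embeddings, distance oracles and spanners (Matoušek, 1996; Thorup and Zwick, 2005; Baswana and Sen, 2007). Lemma 5 is two-level hashing in the style of Fredman, Komlós and Szemerédi (1984). Naor, Orlitsky and Shor (1993) use related hashing in interactive communication. Our step is to combine these tools so that the observed entries are matched exactly and all other entries remain $\pm1$.

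Theorem 10 has counterparts for colorings. Kierstead, Szemerédi and Trotter (1984) relate local to global chromatic number. Avvakumov et al. (2021), building on work of Guth and Papasoglu, prove binomial lower bounds on vertex numbers and give triangulations of projective space of matching order. Wang (2025) studies short negative cycles in signed graphs of large balanced chromatic number. That number is at most two for every bipartite network, so it does not bound the rank. The Borsuk–Ulam theorem was applied to the sign rank of partial matrices by Hatami, Hosseini and Meng (2023).

## 8 Conclusions and Future Work

We determined how much of the low rank theorem for balanced networks survives when only short cycles are balanced. Balance up to length $2t$ or $2t+1$ guarantees a $\pm1$ completion of rank about $n^{1/t}$ and a real completion of trace norm about $n^{1+1/(2t)}$, and neither exponent can be lowered. In particular, perfect balance of triangles and 4-cycles guarantees rank only about $\sqrt n$. A constant-rank model therefore needs evidence beyond the balance of short cycles.

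Three questions remain open. First, we have not determined the logarithmic factor in $R_\ell(n)$, or the right dependence on $k$ in Theorem 6. Second, for fixed $\ell$, our rank lower bound covers $\pm1$ matrices and real matrices with bounded mean squared entry. We do not prove that the exponent $1/t$ is necessary for unrestricted real matrices, or for matrices that only match signs. Third, real networks contain some unbalanced short cycles, and it would be useful to know how the upper bounds degrade in their presence.
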